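# Noise Amplification in Causal Gradient Filters for Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal gradient filters correct reported gradients one at a time so that they fit a convex function. They are used to police strategic agents in distributed optimisation. This work asks what such a filter does to an honest agent whose reports carry errors of size at most $\delta$. We consider smooth strongly convex costs with condition number $\kappa$, sampled at $T$ arbitrary states. For large $\kappa$, the existing projection filter can amplify a single error exponentially in $T$. We design a parameter-free filter whose error is at most $\delta\sqrt{\kappa T}$. In dimension at least two, this is optimal up to a constant when $\kappa\ge4$, $T$ is large and $\delta T$ is small. Finally, on a ball and for $\kappa\geq4$, the error can be made to vanish with $\delta$ uniformly in $T$ if and only if the dimension is at most two. The best rate in the plane is $1/\log(1/\delta)$.

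## 1. Introduction

Distributed optimisation relies on gradients that agents compute privately and then report. A designer who does not know the agents' costs can still require that each agent's reports come from one convex function. However, honest agents also violate this requirement, because gradients are rounded, quantised or obtained from inner solvers. It is therefore important to know how its enforcement responds to small errors.

Angeli, Manfredi and Zhong (2023) enforce the requirement with a causal filter, which replaces each new gradient by the nearest vector compatible with the earlier outputs. Zhong and Angeli (2025) build this filter into DeVCG-G, a distributed Vickrey–Clarke–Groves mechanism. There, an agent's gradients from several parallel optimisation runs are merged into one stream, and the agent pays for the corrections that the filter makes. The analysis assumes that honest gradients are exact. We know of no bound on the corrections when they are not.

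Inexact gradients have been studied extensively for particular algorithms; see Devolder, Glineur and Nesterov (2014). Closest to the present problem, Kerger, Molinaro, Jiang and Basu (2024) repair an inexact first-order oracle online. With oracle accuracy $\eta$, their $T$ repaired answers fit a convex function uniformly within $2\eta T$ of the true cost. However, their procedure needs an approximate function value at every query. A gradient filter receives no such values. It commits to differences of values implicitly, and may learn only much later that those differences were wrong.

In this work, we ask how much a causal filter must amplify the errors of an honest agent. The cost is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\kappa=L/\mu$, and the states are arbitrary points of a ball of radius $D$ in $\mathbb R^n$. The contributions are the following.

1. For sufficiently large $\kappa$, the projection filter is exponentially unstable on a planar quadratic cost, even if only the first report is inexact (Theorem 1).
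2. We propose a filter that needs no parameters, solves no quadratic programme and leaves consistent data unchanged. Its error is at most $\sqrt\kappa$ times the $\ell_2$ norm of the past errors (Theorem 2). The resulting bound $\delta\sqrt{\kappa T}$ is optimal up to an absolute constant for $n\ge2$, $\kappa\ge4$, $T\ge\max\{240,\kappa\}$ and $\delta\le\mu D/T$ (Theorem 3).
3. For $\kappa\ge4$ and $0<\delta\le\mu D$, we determine the best error achievable over unbounded horizons. It is $\delta$ on the line, of order $LD/\log(LD/\delta)$ in the plane, and of order $LD$ for $n\ge3$, however small $\delta$ is (Theorem 4).

## 2. Problem Formulation

### 2.1 Basic notation and notions

Norms are Euclidean, and $x^{(k)}$ is the $k$-th coordinate of $x$. We write $g\in\partial_\eta v(x)$ if $v(y)\ge v(x)+\langle g,y-x\rangle-\eta$ for all $y$, and $\partial v=\partial_0v$.

A finite list of pairs $(x_t,g_t)$ is *consistent* if some convex $v:\mathbb R^n\to\mathbb R$, called an *interpolant*, has $g_t\in\partial v(x_t)$ for all $t$. By Rockafellar (1966), this holds if and only if

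$$\sum_{j=0}^{k}\langle g_{s_j},x_{s_{j+1}}-x_{s_j}\rangle\le0\quad\text{for all indices }s_0,\dots,s_k,\ s_{k+1}=s_0.\tag{1}$$

### 2.2 Problem setup

Consider one agent with cost $f:\mathbb R^n\to\mathbb R$. Let $\mathcal X$ be the open ball of radius $D$ about the origin.

**Assumption 1.** The cost $f$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** The cost $f$ has an $L$-Lipschitz gradient.

At step $t$, the agent is at a state $x_t\in\mathcal X$ and reports

$$g_t=\nabla f(x_t)+w_t.$$

Without Assumption 2, $\nabla f(x_t)$ denotes any subgradient. A stream is *$\delta$-admissible* if both assumptions hold and $\|w_t\|\le\delta$ for all $t$. We place no further restriction on the states, since they depend on the algorithm and on the other agents.

**Definition 1 (Causal Filter).** A causal filter is a deterministic rule that computes $\tilde g_t$ from $(x_s,g_s)_{s\le t}$ so that $(x_s,\tilde g_s)_{s\le t}$ is consistent for every $t$.

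**Definition 2 (Minimax Error).** Let

$$E_T(\delta)=\inf_{\text{filters}}\ \sup_{\delta\text{-admissible streams}}\ \max_{t\le T}\|\tilde g_t-\nabla f(x_t)\|,\qquad E_\infty(\delta)=\sup_TE_T(\delta).$$

The filters in the infimum may depend on $\mu,L,D,\delta$ and $T$.

**Remark 1.** A non-causal repair has error at most $2\delta$: choose the consistent list that minimises the largest correction. Any error beyond this is the price of causality. Moreover, a mechanism that tolerates causal corrections up to a threshold can spare every honest agent only if the threshold is at least $E_T(\delta)-\delta$.

### 2.3 Projection filter

Call $\xi$ *feasible* at step $t$ if appending $(x_t,\xi)$ to the earlier outputs gives a consistent list. The feasible vectors form a nonempty polyhedron. The filter of Angeli et al. (2023) outputs the projection of $g_t$ onto it.

We shall use the following test. Let $v$ interpolate the earlier outputs, and let $A$ be affine, with $A\le v$ at the earlier states and $A(x_t)\ge v(x_t)$. Then $\nabla A$ is feasible, because $\max\{v,A\}$ interpolates the extended list.

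## 3. Filter Design

### 3.1 Error growth in the projection filter

The projection filter treats its own corrections as accurate data, so one correction can force a larger one.

**Theorem 1.** There is an absolute constant $\kappa_0$ with the following property. Let $n=2$, $f(x)=\frac\mu2(x^{(1)})^2+\frac L2(x^{(2)})^2$ and $\kappa\ge\kappa_0$. For every $\delta>0$ and integer $k\ge0$, there is a stream of length $2k+1$, with $\|w_1\|=\delta$ and all other reports exact, on which the projection filter satisfies

$$\max_t\|\tilde g_t-\nabla f(x_t)\|\ge\min\bigl\{\delta(\sqrt\kappa/200)^k,\ \mu D\bigr\}.$$

**Proof.** Multiply states by $(\nabla^2f)^{1/2}$ and gradients by $(\nabla^2f)^{-1/2}$. This preserves (1). The true gradient at $x$ is now $x$, and the filter chooses the feasible correction $e=(e_1,e_2)$ that minimises $e_1^2+\kappa e_2^2$. This description is unchanged if all states and gradients are scaled by a common factor, or reflected in the first coordinate.

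Put $\rho=4200/\sqrt\kappa$ and $\theta=30/\sqrt\kappa$. All constants in $O(\rho)$ below are absolute, and $\kappa_0$ is chosen to make $\rho$ sufficiently small. Call a history *prepared* if, after scaling and reflection:

- all states, and all outputs but the last, have norm at most $\rho$;
- the last output $q$, made at the state $y$, satisfies $\|q-(20,0)\|\le\rho$.

The first sample, at the origin with error $(\delta,0)$ in the original coordinates, is a prepared history. We extend any prepared history by two exact samples.

Choose an interpolant $v$ that is a maximum of affine functions whose slopes are the outputs, normalised by $v(y)=0$. Then $v=O(\rho)$ at the old states. Each affine piece is nonpositive at $y$, so

$$v(x)\le\max\{20x^{(1)},0\}+O(\rho)\qquad\text{for }\|x\|\le20.$$

The first new state is $p=(10,11)$. The function $\langle p,\cdot\rangle-1$ lies below $v$ at the old states. At $p$ it equals $220$, whereas $v(p)\le200+O(\rho)$. Hence the report $p$ passes unchanged, with interpolant $v'=\max\{v,\langle p,\cdot\rangle-1\}$.

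Let $z$ be an old state with the smallest first coordinate. The second new state is $x=z+(-\theta,5)$, where $v'(x)=54+O(\rho)$. Consider the affine function with value $v'(x)$ at $x$ and slope $x-(30/\theta,0)$. At every old state it is at most $54-25-30+O(\rho)$, and at $p$ it is at most $84+O(\rho)$. It therefore lies below $v'$ at all these points, and its slope is feasible. The actual correction consequently satisfies

$$e_1^2+\kappa e_2^2\le(30/\theta)^2=\kappa,$$

so $|e_2|\le1$.

Applying (1) to the cycle $x\to z\to y\to p\to x$ gives

$$(-25+\theta e_1-5e_2)+200+(55-221)+O(\rho)\le0.$$

Thus $\theta e_1\le-4+O(\rho)\le-3$, that is, $e_1\le-\sqrt\kappa/10$.

All states and earlier outputs now have norm at most $21$, and the new output lies within $7$ of $(e_1,0)$. Scaling by $20/|e_1|\le200/\sqrt\kappa$ and reflecting shows that the history is again prepared.

Let $a_j$ be the modulus of the first coordinate of the error after $j$ rounds, in the original coordinates. Then $a_0=\delta$ and $a_{j+1}\ge a_j\sqrt\kappa/200$. The states of round $j+1$ have original norm below $a_j/\mu$, so they lie in $\mathcal X$ while $a_j<\mu D$. If $a_j\ge\mu D$, we complete the stream with arbitrary exact samples. $\square$

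The constant $\kappa_0$ in this proof is large. Section 5 gives an exact example with $\kappa=400$ in higher dimension.

### 3.2 The shift filter

The proposed filter never uses a corrected gradient as a new slope. It stores each report with a scalar shift $\lambda_s\ge0$, as the affine function

$$\pi_s(y)=\langle g_s,y-x_s\rangle-\lambda_s.$$

Consider the complete directed graph on the sample indices, including loops, in which $s\to r$ has weight $\pi_s(x_r)$. The table entry $F^{r,s}$ is the largest weight of a path from $r$ to $s$, with $F^{r,r}=0$.

**Algorithm 1 (Shift Filter).** On receiving $(x_t,g_t)$:

1. Compute the following maximum, taken to be $-\infty$ if $t=1$:
$$M_t=\max_{r,s<t}\bigl\{\langle g_t,x_r-x_t\rangle+F^{r,s}+\pi_s(x_t)\bigr\}.$$
2. If $M_t\le0$, set $\lambda_t=0$ and output $\tilde g_t=g_t$. Otherwise set $\lambda_t=M_t$ and output $\tilde g_t=g_s$, where $(r,s)$ attains the maximum.
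3. Set $F^{t,t}=0$ and, for $r,s<t$,
$$F^{r,t}=\max_{j<t}\{F^{r,j}+\pi_j(x_t)\},\qquad F^{t,s}=\max_{j<t}\{\pi_t(x_j)+F^{j,s}\}.$$
Then replace $F^{r,s}$ by $\max\{F^{r,s},F^{r,t}+F^{t,s}\}$.

Step $t$ takes $O(t^2+nt)$ arithmetic operations.

**Remark 2.** The table recursion is that of Angeli et al. (2023). Lowering a new affine function and falling back on an older slope is the device of Kerger et al. (2024, Procedure 2). Their shifts are determined by reported values, and the height of each function is then fixed. Here the shifts are determined by cycles, and the heights remain free to move.

**Lemma 1.** The following hold for every input of length $T$.

(a) No cycle has positive weight. Each $t$ lies on a simple cycle $t=s_0\to\dots\to s_k\to t$ of weight zero, with all $s_j\le t$ and $\tilde g_t=g_{s_k}$.

(b) There is a convex $v$ with $\tilde g_t\in\partial v(x_t)$ and $g_t\in\partial_{\lambda_t}v(x_t)$ for all $t\le T$.

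(c) The output equals the input if and only if the input is consistent.

**Proof.** (a) Argue by induction. Apart from the loop, the heaviest simple cycle through $t$ in $\{1,\dots,t\}$ has weight $M_t-\lambda_t\le0$. The loop has weight $-\lambda_t\le0$. Hence no positive cycle appears, and step 3 updates the table correctly. The required zero cycle is the loop if $\lambda_t=0$, and the maximising cycle otherwise.

(b) Using the final table, put $u_s=\max_rF^{r,s}$ and $v=\max_s\{u_s+\pi_s\}$. We have $u_t\ge u_s+\pi_s(x_t)$ for all $s,t$, and these inequalities are equalities along any zero cycle. Thus $v(x_t)=u_t$, and the piece indexed by $s_k$ is active at $x_t$. This gives $\tilde g_t\in\partial v(x_t)$. The inequality $v\ge u_t+\pi_t$ gives the second claim.

(c) For consistent input, (1) and induction give $M_t\le0$ for all $t$. The converse follows from (b). $\square$

## 4. Properties analysis

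We first bound the error of the shift filter over a finite horizon and compare it with every causal filter. We then remove the restriction on the horizon.

### 4.1 Finite horizons

**Theorem 2.** Let Assumption 1 hold, and put $\eta_t=\frac1{2\mu}\sum_{s\le t}\|w_s\|^2$. The shift filter satisfies $\lambda_t\le\eta_t$ and $\tilde g_t\in\partial_{\eta_t}f(x_t)$. If Assumption 2 also holds, then

$$\|\tilde g_t-\nabla f(x_t)\|^2\le\kappa\sum_{s\le t}\|w_s\|^2.$$

**Proof.** Define $\gamma_s(y)=\pi_s(y)-f(y)+f(x_s)$. Strong convexity gives

$$\gamma_s(y)\le\|w_s\|\|y-x_s\|-\frac\mu2\|y-x_s\|^2-\lambda_s\le\frac{\|w_s\|^2}{2\mu}-\lambda_s.\tag{2}$$

Take the zero cycle of Lemma 1(a), and redirect its last edge to an arbitrary point $y$. Since $\pi_{s_k}(y)=\pi_{s_k}(x_t)+\langle\tilde g_t,y-x_t\rangle$, we obtain

$$H(y):=\langle\tilde g_t,y-x_t\rangle-f(y)+f(x_t)=\sum_{j<k}\gamma_{s_j}(x_{s_{j+1}})+\gamma_{s_k}(y).\tag{3}$$

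The indices $s_j$ are distinct, so (2) yields $H(y)\le\eta_t-\lambda_t$ for all $y$. As $H(x_t)=0$, the first two claims follow.

Under Assumption 2, the choice $y=x_t+(\tilde g_t-\nabla f(x_t))/L$ gives

$$H(y)\ge\frac1{2L}\|\tilde g_t-\nabla f(x_t)\|^2,\tag{4}$$

which proves the last claim. $\square$

Lemma 1(b) and Theorem 2 give an audit that tolerates noise and needs no smoothness.

**Corollary 1.** Put $\eta=T\delta^2/(2\mu)$, and accept a stream of length $T$ if $\max_t\lambda_t\le\eta$. Every agent satisfying Assumption 1 with errors at most $\delta$ is accepted. Every accepted stream consists of $\eta$-subgradients of one convex function.

**Remark 3.** By Lemma 1(c), the two filters make no correction on exactly the same streams. Substituting the shift filter in DeVCG-G therefore leaves the set of unpenalised reports unchanged.

For the lower bounds, we use two costs that are indistinguishable along a path but change by different amounts between its ends.

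**Lemma 2.** Let $P\subset\mathcal X$ be a polygonal path with vertices $a=p_0,\dots,p_m=b$, where $a\neq b$. Suppose that $f_\pm=f_0\pm\psi$ both satisfy Assumptions 1 and 2, and that $\|\nabla\psi\|\le\delta$ on $P$. For any integers $q\ge1$ and $T\ge(m+1)q$, the number $E=E_T(\delta)$ satisfies

$$2|\psi(b)-\psi(a)|\le2E\|b-a\|+\frac{L\|b-a\|^2+S+2E\operatorname{length}(P)}q,\tag{5}$$

where $S=\sum_i\langle\nabla f_0(p_i)-\nabla f_0(p_{i-1}),p_i-p_{i-1}\rangle$. In particular,

$$E_\infty(\delta)\ge\frac{|\psi(b)-\psi(a)|}{\|b-a\|}.\tag{6}$$

**Proof.** Divide each segment of $P$, and the chord from $b$ to $a$, into $q$ equal steps. First report $\nabla f_0$ at the division points of $P$. Then report $\nabla f_+$, or $\nabla f_-$, at the interior division points of the chord. This gives two admissible streams of length $(m+1)q$.

Take a filter with worst-case error at most $E'>E$. Let $v_\pm$ interpolate its two output lists, and put $V_\pm=v_\pm(b)-v_\pm(a)$. For neighbouring states $x,x'$ with outputs $\tilde g,\tilde g'$, convexity gives

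$$\langle\tilde g,x'-x\rangle\le v_\pm(x')-v_\pm(x)\le\langle\tilde g',x'-x\rangle.\tag{7}$$

By causality, the outputs on $P$ are the same for both streams. They lie within $E'$ of both $\nabla f_+$ and $\nabla f_-$, and hence of $\nabla f_0$. The widths of the intervals (7) telescope on each segment, so

$$|V_+-V_-|\le\bigl(S+2E'\operatorname{length}(P)\bigr)/q.$$

Summing (7) along the chord instead gives

$$|V_\pm-f_\pm(b)+f_\pm(a)|\le E'\|b-a\|+L\|b-a\|^2/(2q).$$

The triangle inequality and $E'\downarrow E$ prove (5). Bounding $E$ by $E_\infty(\delta)$ and letting $q\to\infty$ proves (6). $\square$

**Theorem 3.** Let $n\ge2$, $\kappa\ge4$, $T\ge\max\{240,\kappa\}$ and $0<\delta\le\mu D/T$. Then

$$\frac{\delta\sqrt{\kappa T}}{100}\le E_T(\delta)\le\delta\sqrt{\kappa T}.$$

**Proof.** The upper bound follows from Theorem 2. For the lower bound, put

$$q=\lfloor T/4\rfloor\ge60,\qquad\ell=\frac{q\delta}{10\mu},\qquad r=\sqrt{\frac{4\delta\ell}L}=\ell\sqrt{\frac{40}{\kappa q}},$$

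so that $r\le\ell\le D/40$. Define

$$f_0(x)=\frac L4(x^{(1)})^2+\mu\sum_{k\ge2}(x^{(k)})^2,\qquad\psi(x)=\delta\ell\sin\frac{x^{(1)}}r\sin\frac{x^{(2)}}\ell.$$

The Hessian of $(\alpha,\beta)\mapsto\sin\alpha\sin\beta$ has operator norm at most one. Hence

$$|\langle u,\nabla^2\psi\,u\rangle|\le\frac L4(u^{(1)})^2+\mu(u^{(2)})^2.$$

Since $\kappa\ge4$, both $f_0\pm\psi$ satisfy the assumptions.

Let $P$ have the following vertices in the first two coordinates:

$$a=(-\tfrac{\pi r}2,\tfrac{\pi\ell}2),\quad(-\tfrac{\pi r}2,0),\quad(\tfrac{\pi r}2,0),\quad b=(\tfrac{\pi r}2,\tfrac{\pi\ell}2).$$

On $P$, the first partial derivative of $\psi$ vanishes and the second has modulus at most $\delta$. Also $\psi(b)-\psi(a)=2\delta\ell$. Inequality (5) becomes

$$4\delta\ell\le2\pi Er+\frac{\pi^2\mu\ell^2+6\pi^2\delta\ell+2\pi E(\ell+r)}q\le2\delta\ell+2\pi E\Bigl(2r+\frac\ell q\Bigr).$$

As $T\le4.05q$ and $T\ge\kappa$, we have $2r/\ell+1/q\le30/\sqrt{\kappa T}$. Therefore $E\ge\delta\sqrt{\kappa T}/(30\pi)$. $\square$

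### 4.2 Unbounded horizons

By (6), the obstruction is a function that changes substantially along a path on which its gradient nearly vanishes. Whitney (1935) constructed functions that are nonconstant on an arc of critical points. With a Lipschitz gradient, this is possible in three dimensions but impossible in two; see Besicovitch and Schoenberg (1961) and Bates (1993). Lemmas 3 and 5 are the quantitative forms of these facts that we need, and we include their proofs.

**Lemma 3.** If $m\ge2$ and $z_1,\dots,z_m\in\mathbb R^2$ satisfy $\|z_i-z_j\|^2\ge|i-j|$, then their diameter $\Delta$ satisfies $\Delta^2\ge c\,m\log^2m$, for an absolute $c>0$.

**Proof.** Let $z_{j(x)}$ be a point nearest to $x$, and let $\varrho(x)$ be its distance from $x$. For $u\in[1,m]$, define

$$G_u(x)=\min_i\{8\|x-z_i\|^2+|i-u|\},\qquad U(u,r)=\{x:G_u(x)<r^2\}.$$

Suppose that $i$ attains the minimum, and put $s=\|x-z_i\|$. Then $|i-j(x)|\le(s+\varrho)^2\le4s^2$. Comparing $i$ with $j(x)$ gives $8s^2\le8\varrho^2+4s^2$. Consequently,

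$$G_u\ge\varrho^2,\qquad G_u(x)\ge|j(x)-u|,\qquad\|\nabla G_u\|\le23\varrho\ \text{ a.e.}\tag{8}$$

Set $\alpha_k=4^{-k}\inf_u\operatorname{area}U(u,2^k)$ for $k\ge0$. If $r\ge1$ and $|i-u|\le1/2$, then $U(u,r)$ contains the open disc of radius $r/4$ about $z_i$. Thus $\alpha_k\ge\pi/16$.

The planar Sobolev inequality gives $\|\chi\|_{L^2}\le\|\nabla\chi\|_{L^1}$ for compactly supported Lipschitz $\chi$. Apply it to $\chi=\max\{r^2-G_u,0\}$ with $r=2^{l+1}$. Since $\chi\ge3r^2/4$ on $U(u,r/2)$, (8) yields

$$\int_{U(u,r)}\frac\varrho r\ \ge\ \frac{r^2\sqrt{\alpha_l}}{62}.\tag{9}$$

Fix $u_0\in[1,m]$ and $R=2^k$, with $k\ge2$ and $R^2\le m$. The set $J=\{u\in[1,m]:|u-u_0|\le R^2/2\}$ has length at least $R^2/2$. For $u\in J$ and $0\le l\le k-2$, we have $U(u,r)\subset U(u_0,R)$.

By (8), a point $x$ belongs to $U(u,r)$ only if $\varrho(x)<r$ and $|u-j(x)|<r^2$. Integrating (9) over $J$ therefore gives

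$$\int_{U(u_0,R)}\frac\varrho r\,\mathbf 1_{\{\varrho<r\}}\ \ge\ \frac{R^2\sqrt{\alpha_l}}{248}.$$

The integrands sum over $l$ to at most $2$, so

$$\alpha_k\ge\frac1{496}\sum_{l=0}^{k-2}\sqrt{\alpha_l}.$$

Since $k(k-1)/2\ge(k+1)^2/9$ for $k\ge2$, induction gives $\alpha_k\ge((k+1)/4464)^2$ whenever $4^k\le m$.

Take the largest such $k$. As $\Delta\ge\sqrt{m-1}$, each $U(u,2^k)$ lies in a disc of radius $\Delta+\sqrt m\le3\Delta$. Hence $9\pi\Delta^2\ge4^k\alpha_k$. The claim follows from $4^k>m/4$ and $k+1>\log_4m$. $\square$

**Lemma 4.** Let $n=2$, $\kappa\ge4$ and $0<\delta\le\mu D$. There is an absolute $C$ such that, on every $\delta$-admissible stream and at every step, the shift filter satisfies

$$\|\tilde g_t-\nabla f(x_t)\|\le\frac{CLD}{\log(LD/\delta)}.$$

**Proof.** Put $\epsilon=\delta^2/(2\mu)$. Choose $y$ as in (4) and write $H=H(y)$, which we may assume positive. Let $h_0=0,h_1,\dots,h_{k+1}=H$ be the partial sums in (3). By (2),

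$$h_{j+1}-h_j\le\epsilon-\lambda_{s_j}.$$

Let $m=\lceil H/(4\epsilon)\rceil$ and $c_i=4\epsilon(i-1)$ for $1\le i\le m$. Let $j(i)$ be the first $j$ with $h_{j+1}>c_i$. The increment at this index is positive, so

$$c_i-\epsilon<h_{j(i)}\le c_i,\qquad\lambda_{s_{j(i)}}<\epsilon.$$

In particular, $j(i)$ is strictly increasing. Put $z_i=x_{s_{j(i)}}$.

For $i<i'$, write $j=j(i)$, $j'=j(i')$ and $d=\|z_i-z_{i'}\|$. The cycle $s_j\to\dots\to s_{j'}\to s_j$ has nonpositive weight, and the values of $f$ cancel around it. Using smoothness and $\delta d\le\epsilon+\mu d^2/2$, we obtain

$$h_{j'}-h_j\le-\gamma_{s_{j'}}(z_i)\le\lambda_{s_{j'}}+\delta d+\tfrac L2d^2\le2\epsilon+Ld^2.$$

The left side is at least $4\epsilon(i'-i)-\epsilon$. Therefore

$$\|z_i-z_{i'}\|^2\ge(\epsilon/L)|i-i'|.$$

Set $Q=LD^2/\epsilon$, and note that $Q\ge LD/\delta\ge4$. If $m>\sqrt Q$, Lemma 3 gives $m\le16Q/(c\log^2Q)$. Otherwise $m\le\sqrt Q$. In both cases $m\le C'Q/\log^2Q$ for an absolute $C'$. Finally, (4) gives

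$$\|\tilde g_t-\nabla f(x_t)\|^2\le8L\epsilon m\le\frac{8C'L^2D^2}{\log^2Q}.\qquad\square$$

The next lemma uses a special case of the extension theorem of Wells (1973); see also Le Gruyer (2009). Let $Z\subset\mathbb R^n$ be finite, and let $h:Z\to\mathbb R$ satisfy $|h(p)-h(p')|\le\frac M4\|p-p'\|^2$. Then $h$ extends to a function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and vanishes on $Z$.

**Lemma 5.** Let $d\in\{2,3\}$, $n\ge d$, and $N=2^{dK}$ for an integer $K\ge1$. Put $\Lambda=2K$ if $d=2$, and $\Lambda=5$ if $d=3$. There are a polygonal path $P$ from $a$ to $b$ in $\{\|x\|<\Lambda\sqrt N\}$ and a function $\phi:\mathbb R^n\to\mathbb R$ with $36$-Lipschitz gradient such that

$$\|\nabla\phi\|\le36\text{ on }P,\qquad\phi(b)-\phi(a)\ge N/2,\qquad\|b-a\|\le2\sqrt N.$$

**Proof.** List the grid $\{0,\dots,2^K-1\}^d$ in Hilbert order (Sagan, 1994). In this order, consecutive points are adjacent and the points of each dyadic subcube are consecutive. Apply the increasing map

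$$\tau(k)=\sum_{l=0}^{K-1}2^{dl/2}\lfloor k/2^l\rfloor$$

to every coordinate, obtaining $z_0,\dots,z_{N-1}\in\mathbb R^d\subset\mathbb R^n$. The coordinates are at most $K\sqrt N$ if $d=2$, and at most $\sqrt N/(\sqrt2-1)$ if $d=3$. Thus all points lie in the stated ball.

For $i\ne j$, let $l$ be the largest level at which the two grid points lie in different dyadic cubes of side $2^l$. Then $|i-j|<2^{d(l+1)}$ and $\|z_i-z_j\|\ge2^{dl/2}$. Hence $|i-j|\le8\|z_i-z_j\|^2$.

Join consecutive points by segments. Define $h=i$ on $[z_i,z_{i+1})$ and $h(z_{N-1})=N-1$. In a product grid, the distance between two edges, or between an edge and a vertex, is attained at endpoints. Therefore any two points of the path satisfy

$$|h(p)-h(p')|\le1+8\|p-p'\|^2.\tag{10}$$

Each dyadic cube of side $2^{K-1}$ contains exactly one point with all coordinates in $\{2^{K-1}-1,2^{K-1}\}$. Let $a$ and $b$ be the images of these points in the first and last cubes. Then $h(b)-h(a)\ge N/2$ and

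$$1\le\|b-a\|\le\sqrt d\sum_{l<K}2^{dl/2}\le2\sqrt N.$$

Let $P$ be the subpath from $a$ to $b$. Choose a maximal subset $Z\subset P$ that contains $a,b$ and has pairwise distances at least one. By (10), $|h(p)-h(p')|\le9\|p-p'\|^2$ on $Z$. The extension theorem provides $\phi$ with $M=36$. Every point of $P$ is within distance one of $Z$, so $\|\nabla\phi\|\le36$ on $P$. $\square$

Lemmas 2, 4 and 5 now determine the minimax error in every dimension.

**Theorem 4.** Let $\kappa\ge4$ and $0<\delta\le\mu D$. There are absolute constants $c,C>0$ such that:

(a) if $n=1$, then $E_\infty(\delta)=\delta$;

(b) if $n=2$, then
$$\frac{cLD}{\log(LD/\delta)}\le E_\infty(\delta)\le\frac{CLD}{\log(LD/\delta)};$$

(c) if $n\ge3$, then $LD/2000\le E_\infty(\delta)\le3LD$.

The upper bounds are achieved by filters that do not know the horizon.

**Proof.** (a) The costs $\frac\mu2x^2\pm\delta x$ admit the same reports, so the error is at least $\delta$. On the line, the projection filter clips $g_t$ to

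$$\Bigl[\max_{s<t:\,x_s<x_t}\tilde g_s,\ \min_{s<t:\,x_s>x_t}\tilde g_s\Bigr].$$

If it raises $g_t$, then $\tilde g_t=\tilde g_s$ for some $x_s<x_t$. By induction,

$$f'(x_t)-\delta\le g_t<\tilde g_t\le f'(x_s)+\delta\le f'(x_t)+\delta.$$

The case in which it lowers $g_t$ is symmetric.

(b), (c) Lemma 4 gives the upper bound in (b). For (c), the filter that always outputs $g_1$ has error at most $2LD+\delta$.

For the lower bounds, apply Lemma 5 with $d=\min\{n,3\}$ and $K=\lceil\log_2(LD/\delta)\rceil$. Put $\sigma=D/(\Lambda\sqrt N)$, so that $\sigma\le\delta/L$, and define

$$f_0(x)=\frac{L+\mu}4\|x\|^2,\qquad\psi(x)=\frac{L-\mu}{72}\,\sigma^2\phi(x/\sigma).$$

The gradient of $\psi$ is $(L-\mu)/2$-Lipschitz, so $f_0\pm\psi$ satisfy both assumptions. The path $\sigma P$ lies in $\mathcal X$, and $\|\nabla\psi\|\le(L-\mu)\sigma/2\le\delta$ on it. By (6),

$$E_\infty(\delta)\ge\frac{(L-\mu)\sigma^2N/144}{2\sigma\sqrt N}=\frac{(L-\mu)D}{288\Lambda}.$$

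Substituting $L-\mu\ge3L/4$ and the two values of $\Lambda$ completes the proof. $\square$

## 5. Illustrative example

We give a short stream on which the projection filter can be computed exactly. Take $n=21$ and an orthonormal basis $a_0,\dots,a_{10},b_1,\dots,b_{10}$. Let $f$ be the quadratic form with curvature $1$ along each $a_k$ and $400$ along each $b_k$.

We change coordinates as in the proof of Theorem 1. The true gradient at $x$ is then $x$, and squared corrections along $b_k$ carry weight $400$. We take $\delta$ small enough that all the states below lie in $\mathcal X$.

The first state is $y_0=0$, with report $q_0=\delta a_0$. All later reports are exact. In round $k=1,\dots,10$, put $R=\|q_{k-1}\|$ and visit

$$p_k=\tfrac12(q_{k-1}+Rb_k),\qquad y_k=\tfrac{40R}{401}\bigl(b_k+\tfrac1{20}a_k\bigr).$$

We claim that the projection filter outputs $p_k$ and then

$$q_k=y_k+\tfrac R5(b_k+20a_k).$$

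To check feasibility, we maintain the inequalities $\langle\tilde g_t,x_t\rangle\ge\max\{0,\langle\tilde g_s,x_t\rangle\}$ for all $s,t$. They show that $\max_s\langle\tilde g_s,\cdot\rangle$ is an interpolant. They persist through round $k$ because $q_{k-1}$ is the longest earlier output, $a_k$ and $b_k$ are orthogonal to all earlier data, and

$$\langle q_{k-1},p_k\rangle=\|p_k\|^2=\tfrac{R^2}2\ge\langle q_k,p_k\rangle,\qquad\langle q_k,y_k\rangle=\langle p_k,y_k\rangle>0.$$

In particular, the report $p_k$ passes unchanged.

The same equalities make (1) telescope along the cycle that visits the states in chronological order. Every feasible output $\xi$ at $y_k$ must therefore satisfy

$$\langle\xi,b_k+a_k/20\rangle\ge R/2.$$

The weighted projection of $y_k$ onto this half-space is $q_k$. Since $q_k$ is feasible, the claim follows.

We have $\|q_k\|\ge4\|q_{k-1}\|$, and the error at $y_k$ is $4\sqrt2\,\|q_{k-1}\|$ in the original coordinates. After 21 samples, the projection filter's error thus exceeds $1.4\times10^6\,\delta$. By Theorem 2, the shift filter's error is at most $20\delta$ on this stream and on every continuation by exact reports.

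## 6. Future Work and Conclusion

Our lower bounds choose the states freely. A specified distributed algorithm restricts the trajectories, and it remains open how much of the amplification a malicious neighbour can then induce. It would also be useful to determine $E_T(\delta)$ between the regimes of Theorems 3 and 4, and to develop Corollary 1 into an equilibrium analysis with inexact reports.

For smooth strongly convex costs, the projection filter can turn one small error into exponentially large corrections. The shift filter leaves the same streams unchanged and has error at most $\delta\sqrt{\kappa T}$, which is the optimal order in the range of Theorem 3. Over unbounded horizons and with $\kappa\ge4$, it also attains the optimal logarithmic rate in the plane. Under the same conditions, no causal filter in three or more dimensions has a worst-case error that vanishes with $\delta$.

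## References

Angeli, D., Manfredi, S., and Zhong, T. (2023). A causal filter of gradient information for enhanced robustness and resilience in distributed convex optimization. *Systems & Control Letters*.

Bates, S.M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117, 279–283.

Besicovitch, A.S. and Schoenberg, I.J. (1961). On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Mathematica*, 106, 113–136.

Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 37–75.

Kerger, P., Molinaro, M., Jiang, H., and Basu, A. (2024). A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. *International Conference on Machine Learning*, PMLR 235. arXiv:2406.00576.

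Le Gruyer, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 1101–1118.

Rockafellar, R.T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 497–510.

Sagan, H. (1994). *Space-Filling Curves*. Springer.

Wells, J.C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 135–152.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1, 514–517.

Zhong, T. and Angeli, D. (2025). A truthful mechanism design for distributed optimisation algorithms in networks with self-interested agents. arXiv:2507.20250.
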